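\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\V}{\mathcal V}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Memory lifetime of a noisy, discrete-time random neural network under optimal decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long a large random recurrent network remembers a stimulus when the decoder knows every synaptic weight, observes every neuron, and has unlimited computing power. The network has discrete-time dynamics, independent Gaussian weights, additive Gaussian noise, and a smooth odd sigmoidal transfer function. The coupling strength is arbitrary, so the chaotic phase is included. Let $\rho<1$ be the coupling strength times the mean gain, and let $t_*=\log N/[2\log(1/\rho)]$. We prove that the information retained about a Gaussian initial state after $\theta t_*$ steps is $N^{1-\theta+o(1)}$ for $\theta<1$ and tends to zero for $\theta>1$. Two fixed patterns that differ by macroscopic sign flips are separated by a linear readout before this threshold and by no decoder after it. All stimuli are chosen independently of the weights. The proof shows that the gradient of the exact log-likelihood is propagated, up to small errors, by a linear mean-field recursion.
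\end{abstract}

\maketitle

\section{Introduction}

The activity of a recurrent network carries a trace of its past. How long this trace survives is a basic question for theories of short-term memory and reservoir computing. We study it in the noisy, discrete-time version \cite{molgedey} of the random network of Sompolinsky, Crisanti, and Sommers \cite{scs}. The preactivations $x_t\in\mathbb R^N$ and rates $s_t$ obey
\begin{equation}
x_{t+1}=Js_t+\xi_{t+1},\qquad s_{t+1}=\phi(x_{t+1}),
\label{eq:model}
\end{equation}
starting from a stimulus $s_0\in[-1,1]^N$. The weights $J_{ij}\sim\mathcal N(0,\sigma^2/N)$ are independent and do not change in time. The noise vectors $\xi_t\sim\mathcal N(0,I)$ are independent.

In mean-field theory each preactivation becomes Gaussian, with a variance $\Delta_*$ and a mean gain $\alpha$ given by
\begin{equation}
\Delta_*=1+\sigma^2\,\E\phi(\sqrt{\Delta_*}z)^2,\qquad
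\alpha=\E\phi'(\sqrt{\Delta_*}z),\qquad z\sim\mathcal N(0,1).
\label{eq:mf}
\end{equation}
The same theory predicts chaos when $\sigma^2\E\phi'(\sqrt{\Delta_*}z)^2>1$ \cite{molgedey}. The effective coupling $\rho=\sigma\alpha$ is always below one.

Recent work describes such networks at a fixed realization of $J$. For the continuous-time model, Shen and Hu \cite{shenhu} proposed that the covariance matrix is that of a linear network with couplings $\alpha J$. Wakhloo \cite{wakhloo} derived this diagrammatically, along with a Wick formula for correlation and response functions of every fixed order, and Clark \cite{clark} gave a cavity derivation. For Eq.~\eqref{eq:model} the corresponding mean response at lag $k$ is $(\alpha J)^k$. It brings a stimulus of norm $\sqrt N$ down to the noise level at the time
\begin{equation}
t_*=\frac{\log N}{2\log(1/\rho)}.
\label{eq:tstar}
\end{equation}

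Moments of fixed order cannot show that the stimulus is then lost, because a decoder that knows $J$ may use correlations among all $N$ neurons. Existing memory calculations for nonlinear random networks share this limitation. They treat linear readouts of $O(1)$ or $O(\sqrt N)$ neurons \cite{toyoizumi,schuecker,takasu}, or the information in a single neuron \cite{haruna}. Ganguli, Huh, and Sompolinsky \cite{ganguli} studied the Fisher information of the full state, but their exact formula is for linear networks.

There are reasons to suspect that an optimal decoder could do much better than Eq.~\eqref{eq:tstar}. Without noise, a $\tanh$ network is almost surely injective and never forgets. With noise, suitably designed nonlinear networks correct errors and have nearly extensive lifetimes \cite{toyoizumi12}. Moreover, the usual proof of forgetting, in which two copies driven by the same noise merge, is unavailable in a chaotic network.

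Here we prove that $t_*$ is nevertheless the lifetime under optimal decoding, to leading order and at every coupling strength, for Gaussian stimuli and for patterns that differ by sign flips. The linear network of Refs.~\cite{shenhu,wakhloo,clark} therefore also fixes the decay rate of the information in the whole state. Sharp logarithmic thresholds are known for rounded networks whose weights are redrawn at every step \cite{avelin} and for the reversible Sherrington--Kirkpatrick dynamics at high temperature \cite{skcutoff}. We know of no earlier such threshold for a chaotic network with fixed asymmetric weights.

Section~\ref{sec:summary} states the results. Section~\ref{sec:setup} introduces the posterior averages and two preliminary estimates. Section~\ref{sec:sketch} outlines the argument and Sec.~\ref{sec:proof} carries it out. Three lemmas are proved in the appendices.

\section{Summary of results}
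\label{sec:summary}

Throughout, $\sigma>0$ is fixed and $N\to\infty$. The function $\phi$ is fixed, odd, nonconstant, nondecreasing, and concave on $[0,\infty)$. It satisfies $|\phi|\le1$ and has bounded derivatives of every order. Since $\phi(x)=\tanh(ax)$ is allowed for all $a>0$, rescaling covers the $\tanh$ network at any fixed positive noise level. We write $p_J^n(s,\cdot)$ for the density of $x_n$ given $J$ and $s_0=s$. The symbol $\E$ includes the average over $J$, but the decoder always knows $J$.

We begin with small stimuli. Add a pulse $h\in\mathbb R^N$ to $x_{\tau+1}$, and show the decoder $J$, $x_n$, and the whole trajectory before the pulse. The trace of the Fisher information matrix at $h=0$, averaged over $J$, is
\begin{equation}
\mathcal I(\tau,n)=\E\,\big|\E[\xi_{\tau+1}\mid J,x_1,\dots,x_\tau,x_n]\big|^2 .
\end{equation}

\begin{theorem}[Fisher memory]\label{thm:fisher}
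Fix $K,\varepsilon>0$. For all large $N$, all deterministic $s_0\in[-1,1]^N$, and all $0\le\tau<n\le K\log N$,
\begin{equation}
\mathcal I(\tau,n)\le N^{\varepsilon}\big(N\rho^{2(n-\tau)}+N^{-1}\big).
\label{eq:fisher}
\end{equation}
\end{theorem}

In particular, Eq.~\eqref{eq:fisher} bounds $\E|\nabla_h\E[f\mid J]|^2$ for every observable $f(J,x_n)$ with $|f|\le1$, however many neurons it involves.

For stimuli of macroscopic size we obtain matching upper and lower bounds. Let $I_J(n)$ be the mutual information between $s_0$ and $x_n$ at fixed $J$.

\begin{theorem}[Information decay]\label{thm:info}
Let $s_0=\phi(x_0)$, where $x_0\sim\mathcal N(0,\Delta_0I)$ is independent of $J$ and $\Delta_0>0$ is fixed. Let $n=\lfloor\theta t_*\rfloor$ with $\theta>0$ fixed. If $\theta<1$, then
\begin{equation}
\frac{\log I_J(n)}{\log N}\longrightarrow1-\theta\quad\text{in probability.}
\end{equation}
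If $\theta>1$, then $\E I_J(n)\le N^{1-\min(\theta,2)+o(1)}\to0$.
\end{theorem}

Finally, suppose that a single bit is stored by starting from one of two patterns $s,s'$, for example $s'=-s$. The best decoder errs with probability $(1-\TV_J)/2$, where $\TV_J$ is the total variation distance between $p_J^n(s,\cdot)$ and $p_J^n(s',\cdot)$.

\begin{theorem}[Lifetime of one bit]\label{thm:bit}
Let $s,s'\in[-1,1]^N$ be deterministic and let $n=\lfloor\theta t_*\rfloor$ with $\theta>0$ fixed.
\begin{enumerate}
\item[(a)] If $|s_i|=|s_i'|$ for all $i$, $\liminf|s-s'|^2/N>0$, and $\theta<1$, then the sign of the linear readout $s_n\cdot J^n(s-s')$ identifies the pattern with probability tending to one.
\item[(b)] If $|s_i|=|s_i'|$ for all $i$ and $\theta>1$, then $\E\,\TV_J\to0$.
\item[(c)] For arbitrary $s,s'$, $\E\,\TV_J\to0$ when $\theta>3$.
\end{enumerate}
\end{theorem}

We do not claim that the constant in (c) is sharp. Part (a) and the lower bound in Theorem~\ref{thm:info} confirm what the mean response suggests. The main content lies in the upper bounds, which apply to all decoders.

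\section{Setup}
\label{sec:setup}

\subsection{Conventions and mean-field constants}

All times are at most $K\log N$, and all estimates are uniform in these times, in neuron indices, and in the deterministic $s_0$. Constants $C$ depend only on $\phi,\sigma,K$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $X\prec a$ if $|X|\le N^\varepsilon a$ w.o.p.\ for every $\varepsilon>0$. The variables we average have moments bounded by powers of $N$. Exceptional events therefore contribute $O(N^{-D})$ to expectations, and w.o.p.\ bounds pass to conditional expectations. We use $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for operator norms, and $\|X\|_2^2=\E|X|^2$.

We use Gaussian concentration and the Hoeffding, Bernstein, Pinsker, and Efron--Stein inequalities \cite{blm}, together with the following facts.
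\begin{enumerate}
\item[(F1)] For probability measures $P,Q$, $\E_PY\le D(P\|Q)+\log\E_Qe^Y$.
\item[(F2)] If $Q=\mathcal N(h,\Delta I)$, then $D(P\|Q)\le\frac\Delta2\E_P|\nabla\log(dP/dQ)|^2$ \cite{gross}.
\item[(F3)] If $(h_i,x_i)$ are i.i.d.\ Gaussian pairs with squared correlation at most $\kappa$, then $\|\E[L(x)|h]\|_2\le\|L(x)\|_{1+\kappa}$ \cite{nelson}.
\item[(F4)] W.o.p., $\|J\|\le3\sigma$ and, for fixed $p$, $\|J^p\|\le(p+2)\sigma^p$. This follows from the almost sure bound $\limsup\|J^p\|\le(p+1)\sigma^p$ \cite{baiyin} and Gaussian concentration, since $\|J^p\|$ is Lipschitz on $\{\|J\|\le3\sigma\}$.
\end{enumerate}

Put $\kappa=\sigma^2/(1+\sigma^2)$ and $\V(\Delta)=\E\phi(X)^2$ with $X\sim\mathcal N(0,\Delta)$. Gaussian integration by parts gives $\V'=\E[\phi'^2+\phi\phi'']=\E[X\phi\phi']/\Delta$. Concavity gives $0\le x\phi'(x)\le\phi(x)$ for $x\ge0$, so $0\le\Delta\V'\le\V$. Hence $\Delta\mapsto1+\sigma^2\V(\Delta)$ contracts $\log\Delta$ by the factor $\kappa$, and $\Delta_*$ is unique. At $\Delta_*$ we have $\E[X\phi]=\alpha\Delta_*$, and
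\begin{equation}
0<\rho^2\le1-1/\Delta_*,\qquad 0\le\sigma^2\V'(\Delta_*)\le\rho^2 .
\label{eq:rates}
\end{equation}
The first upper bound is Cauchy--Schwarz. The second holds because $\phi'(X)$ decreases and $X\phi(X)$ increases with $|X|$, so they are negatively correlated.

\subsection{Posterior averages}

Fix $\tau<n$ and write $y=x_n$. The \emph{data} are $(J,x_1,\dots,x_\tau,y)$, and $\av{\cdot}$ is the conditional expectation given the data. For $t>\tau$ define
\begin{equation}
M_t=\av{\xi_t},\qquad V_t=\frac{\av{|\xi_t|^2-N}}{\sqrt N},\qquad S_t=(M_t,V_t)\in\mathbb R^{N+1}.
\end{equation}
The vector $M_t$ is the gradient of the log-likelihood, or \emph{score}, for a pulse at time $t$. The scalar $V_t$ is proportional to the score for a change in the noise variance. Set
\begin{equation}
F_\tau=\E|S_{\tau+1}|^2,\qquad\text{so that}\qquad \mathcal I(\tau,n)\le F_\tau\le N+2 .
\end{equation}
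The data grow with $\tau$, so Jensen's inequality gives $\E|S_t|^2\le F_{t-1}$.

For $\tau<T<n$, let $\Lambda$ be the relative entropy of the law of $(x_{\tau+1},\dots,x_T)$ given the data, with respect to its \emph{prior} law given only $(J,x_1,\dots,x_\tau)$. By Bayes' rule,
\begin{equation}
\Lambda=\Big\langle\log\frac{p_J^{n-T}(s_T,y)}{p_J^{n-\tau}(s_\tau,y)}\Big\rangle .
\label{eq:Lambda}
\end{equation}
The chain rule writes $\E\Lambda$ as $\sum_{\tau<t\le T}I(x_t;y\mid J,x_1,\dots,x_{t-1})$. The gradient of $\log p_J^{n-t}(\phi(x_t),y)$ in $x_t$ is $\mathrm{diag}(\phi'(x_t))J^\top\E[\xi_{t+1}|J,x_t,y]$. Applying (F2) to each term gives
\begin{equation}
\E\Lambda\le C\sum_{\tau<t\le T}F_t+O(N^{-D}).
\label{eq:chain}
\end{equation}

\subsection{Two preliminary estimates}

Let $s'_t$ be a second trajectory with the same $J$ and $s_0$. It shares the noise of the first through time $\tau$ and has independent noise afterwards. Taking $\tau$ large includes the case $s'=s$. Let $\Pi_t$ project onto the span of $s_0,\dots,s_{t-1}$, and put $\delta=N^{-1/2}\log^2N$.

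\begin{lemma}[Overlaps]\label{lem:overlap}
The following hold w.o.p.
\begin{enumerate}
\item[(i)] $|s_t|^2/N=\V(\Delta_*)+O(\kappa^t+\delta)$.
\item[(ii)] $|s_t\cdot s'_{t'}|\le C\delta|s_t||s'_{t'}|$ for $t\ne t'$, and $|s_t\cdot s_t'|/N\le\kappa^{t-\tau}+C\delta$ for $t\ge\tau$.
\item[(iii)] For deterministic $u\in[-1,1]^N$, $s_n\cdot(J/\sigma)^nu=a_n\,s_0\cdot u+O(N\delta)$ with $C^{-1}\le a_n/\rho^n\le C$.
\end{enumerate}
Moreover, $|\Pi_ts_{t'}|\prec1$ for $t'\ge t$, and each row of $J\Pi_t$ has norm $\prec N^{-1/2}$.
\end{lemma}

\begin{lemma}[Subextensive information]\label{lem:crude}
For every sufficiently small $\varepsilon>0$ there is $\gamma\in(0,1)$ such that $\Lambda\le N^{1-\gamma}$ w.o.p.\ whenever $n-T\ge\ell:=\lceil\varepsilon\log N\rceil$.
\end{lemma}

These are proved in Appendices~\ref{app:overlap} and~\ref{app:crude}.

\section{Sketch of the proof}
\label{sec:sketch}

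The score satisfies an exact backpropagation identity,
\begin{equation}
M_t=\av{\mathrm{diag}(\phi'(x_t))\,J^\top\xi_{t+1}} .
\end{equation}
Bounding the right side by its mean square leads to the factor $\sigma^2\E\phi'^2$ per step, which exceeds one in the chaotic phase. Replacing $\phi'$ by its mean would give the factor $\rho^2$. The difficulty is that the average is over the posterior, a nonconvex measure that depends on the same matrix $J$.

We never compute this measure. Instead we test the error of the replacement against a function $f$ of the data, and integrate by parts in the row and column of $J$ that belong to one neuron. This is in the spirit of the rigorous cavity method \cite{talagrand}. The remaining terms are of order $(\Lambda+1)/N$ per neuron. We then choose $f$ to be the error itself. One further term is too large to discard. It is the variance score $V_t$, which is why we carry it along.

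The result is a linear recursion $S_t\simeq A_tS_{t+1}$ with mean square error about $\E(\Lambda+1)^2/N$. By Lemma~\ref{lem:crude} and Eq.~\eqref{eq:chain}, this error is smaller than the Fisher information itself by a power of $N$, apart from a floor $1/N$. The recursion can therefore be followed until the information is far below one bit.

\section{Proof}
\label{sec:proof}

Let $m=\lceil\sqrt{\log N}\rceil$ and $T=\tau+m+1<n$. On a block of this length, chaotic amplification costs only a factor $C^m=N^{o(1)}$. In Secs.~\ref{sec:cavity}--\ref{sec:linear} we fix a neuron $j$ and a time $\tau<t<T$.

\subsection{Cavity variables}
\label{sec:cavity}

Let $r$ and $c$ be row $j$ and column $j$ of $J$. Abbreviate $\eta=\sigma^2/N$, $x=x_{t,j}$, $a=s_{t,j}$, $\xi=\xi_{t+1}$, and
\begin{equation}
b=c\cdot\xi,\qquad d=b^2-|c|^2,\qquad w=\eta(|\xi|^2-N).
\end{equation}
Thus $\av b=(J^\top M_{t+1})_j$ and $\av w=\sigma^2V_{t+1}/\sqrt N$. Also $b\prec1$ and $w\prec N^{-1/2}$.

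Let $\hat s_i$, $i\ge\tau$, be the rates obtained by starting from $s_\tau$ and using the same noise, with the rate of neuron $j$ held at zero. Write $\E_0$ for the prior expectation given $(J,x_1,\dots,x_\tau)$, and set
\begin{equation}
\mu=\E_0\hat s_{t-1},\qquad \zeta=s_{t-1}-\mu,\qquad H=r\cdot\mu,\qquad v=1+\eta\,\E_0|\hat s_{t-1}-\mu|^2 .
\end{equation}
At fixed $s_\tau$, neither $\mu$ nor $v$ depends on $r$ or $c$. Since $\mu_j=0$, the field $H$ does not depend on $c$. On $\{\|J\|\le3\sigma\}$ we have $|s_{i+1}-\hat s_{i+1}|\le1+C|s_i-\hat s_i|$, so $|s_{t-1}-\hat s_{t-1}|\le C^m$. Under the prior, $\zeta$ is thus a $C^m$-Lipschitz function of the noise with $|\E_0\zeta|\le C^m$.

Gaussian concentration now gives $\mu\cdot\zeta\prec\sqrt N$ and $s_{t-1}\cdot\zeta-(v-1)/\eta\prec\sqrt N$. For $i\ne t-1$, Lemma~\ref{lem:overlap}(ii) gives $s_i\cdot s_{t-1}\prec\sqrt N$. Averaging the same bound over the second trajectory gives $s_i\cdot\E_0s_{t-1}\prec\sqrt N$, and hence $s_i\cdot\zeta\prec\sqrt N$. With sums over $0\le i<n$, define
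\begin{equation}
Z=\sum_is_{i,j}\xi_{i+1},\qquad \Omega=Z\cdot\xi-aN,\qquad
\Omega'=\sum_i\xi_{i+1,j}\,s_i\cdot\zeta-\xi_{t,j}\frac{v-1}\eta .
\end{equation}
The preceding bounds, and the independence of $J$ and the noise vectors, imply
\begin{equation}
|Z|,\ \Omega,\ \Omega'\prec\sqrt N,\qquad Z\cdot c\prec1 .
\label{eq:sizes}
\end{equation}

From now on the independent coordinates are $(J,x_1,\dots,x_n)$, with $\xi_i=x_i-Js_{i-1}$. Their density is proportional to $\exp(-|J|^2/2\eta-\sum_i|\xi_i|^2/2)$. Let $g\in\mathbb R^{2N-1}$ list the entries of $r$ and $c$ divided by $\sqrt\eta$. Call a smooth function \emph{tame} if it and its $g$-derivatives of each fixed order have Hilbert--Schmidt norm at most $N^{o(1)}$ in every fixed $L^p$. For a tame function $f$ of the data, put
\begin{equation}
\|f\|_*=\|f\|_2+\|\nabla_gf\|_2+\|\nabla_g^2f\|_2 .
\end{equation}

\begin{lemma}[Smoothness]\label{lem:smooth}
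The variables $b,d,w$ are tame, as is any bounded function of $(x,H,v)$ with bounded derivatives in $H$. If $X$ is tame, then $f=\av X$ is tame and $\|f\|_*\le N^\varepsilon\|f\|_2+O(N^{-D})$ for all $\varepsilon,D>0$.
\end{lemma}

The proof is in Appendix~\ref{app:smooth}.

\subsection{Integration by parts}
\label{sec:ibp}

Fix a tame function $f$ of the data. We write $A\approx B$ if, for all $\varepsilon,D>0$ and large $N$,
\begin{equation}
|A-B|\le N^{-1+\varepsilon}\|\Lambda+1\|_2\|f\|_*+N^{-D}.
\end{equation}
We first identify the terms that may be dropped. Suppose $X\prec1/N$ and $Y$ is one of
\begin{equation}
f,\quad |\nabla_gf|,\quad \sqrt\eta\,\xi\cdot\nabla_cf,\quad \sqrt\eta\,\zeta\cdot\nabla_rf,\quad
\eta\big[\xi^\top(\nabla_c^2f)\xi-\mathrm{tr}\,\nabla_c^2f\big],\quad \eta\,\xi^\top(\nabla_c\nabla_rf)\zeta .
\label{eq:list}
\end{equation}
Then $\E|XY|\approx0$, and we call $XY$ \emph{negligible}.

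To see this, work on $\{\|J\|\le3\sigma\}$ and take a vector $u$ and a matrix $B$ with $|u|=|B|=1$. Each variable $W$ among $u\cdot\xi$, $u\cdot\zeta$, $\xi^\top B\xi-\mathrm{tr}B$, and $\xi^\top B\zeta$ satisfies $\E_0\exp(|W|/C^m)\le2$. For the last one, integrate out $\xi$ and apply Jensen's inequality to $|B\zeta|^2$, which is a convex combination of squares of unit projections of $\zeta$. By (F1), $\av{|W|}\le C^m(\Lambda+1)$. Here $u$ and $B$ may depend on the data, so we may take them to be normalized derivatives of $f$. Cauchy--Schwarz completes the argument.

Let $\partial=\partial/\partial x_{t,j}$ and $\phi'=\phi'(x)$. For a vector function $\mathbf G$ and a scalar function $G$, integration by parts gives four exact identities:
\begin{align}
\E[c\cdot\mathbf G]&=\eta\,\E[\mathrm{div}_c\mathbf G+Z\cdot\mathbf G],\label{eq:I1}\\
\E[bG]&=\eta\,\E[G\Omega+\xi\cdot\nabla_cG],\label{eq:I2}\\
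\E[\xi_{t,j}G]&=\E[\partial G+\phi'bG],\label{eq:I3}\\
\E[(x-H)G]&=\E[v(\partial G+\phi'bG)]+\eta\,\E[G\Omega'+\zeta\cdot\nabla_rG].\label{eq:I4}
\end{align}
Equations~\eqref{eq:I1} and~\eqref{eq:I3} come from differentiating the density in $c$ and in $x$. Equation~\eqref{eq:I2} is the case $\mathbf G=G\xi$, since $\nabla_c\xi=-aI$. For Eq.~\eqref{eq:I4}, write $x-H=r\cdot\zeta+\xi_{t,j}$, integrate by parts in $r$ along $\zeta$, and use Eq.~\eqref{eq:I3}.

We will also need the following derivatives, in which $\xi_j$ is coordinate $j$ of $\xi$:
\begin{gather}
\partial b=-\phi'|c|^2,\qquad \partial w=-2\eta\phi'b,\qquad \xi\cdot\nabla_cw=-2\eta a|\xi|^2\prec1,\nonumber\\
\zeta\cdot\nabla_rb=\zeta_j\xi_j-J_{jj}\,s_t\cdot\zeta\prec1,\qquad
\zeta\cdot\nabla_rw=-2\eta\,\xi_j\,s_t\cdot\zeta\prec1,\label{eq:derivs}\\
\xi\cdot\nabla_c\Omega=-|\xi|^2\textstyle\sum_is_{i,j}^2-aZ\cdot\xi\prec N,\nonumber\\
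\xi\cdot\nabla_c\Omega'=-\xi_j\big[\textstyle\sum_is_{i,j}\,s_i\cdot\zeta-s_{t-1,j}(v-1)/\eta\big]\prec\sqrt N.\nonumber
\end{gather}
The last line uses that $\Omega'$ depends on $c$ only through $J_{jj}$.

Let $U=U(x,H,v)$ be bounded with bounded derivatives of all orders in $(x,H)$. A bar denotes the average over $x\sim\mathcal N(H,v)$ at fixed $H,v$, and $\Cov$ is the covariance in that average. We claim that
\begin{align}
\E[Udf]&\approx\E[Uwf],\label{eq:C1}\\
\E[Uwf]&\approx\E[\overline Uwf],\label{eq:C2}\\
\E[Ubf]&\approx\E[\overline Ubf]+\E[\Cov(U,\phi)wf].\label{eq:C3}
\end{align}

\emph{Proof of Eq.~\eqref{eq:C1}.} Apply Eq.~\eqref{eq:I1} to $\mathbf G=Uf(b\xi-c)$. Since $\mathrm{div}_c(b\xi-c)=|\xi|^2-N-(N+1)ab$, we obtain
\begin{equation}
\E[U(d-w)f]=\eta\,\E[bU(f\Omega+\xi\cdot\nabla_cf)]-\eta\,\E[Uc\cdot\nabla_cf]-\eta\,\E[Uf(ab+Z\cdot c)].
\end{equation}
The third term is negligible. By Eq.~\eqref{eq:I2}, the first equals
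\begin{equation}
\eta^2\,\E\Big[U\Big(f(\Omega^2+\xi\cdot\nabla_c\Omega)+(2\Omega-a)\,\xi\cdot\nabla_cf+\xi^\top(\nabla_c^2f)\xi\Big)\Big].
\end{equation}
By Eq.~\eqref{eq:I1}, the second equals $-\eta^2\E[U(\mathrm{tr}\,\nabla_c^2f+Z\cdot\nabla_cf)]$. The two Hessian terms combine into $\eta U$ times the fifth entry of~\eqref{eq:list}. All other terms are negligible by Eqs.~\eqref{eq:sizes} and~\eqref{eq:derivs}. For $U=1$ this argument uses only the column, and it also applies at $t=\tau$.

\emph{Proof of Eq.~\eqref{eq:C2}.} The function
\begin{equation}
\chi=\int_0^1\E_z(\partial U)\big(H+\lambda(x-H)+\sqrt{v(1-\lambda^2)}\,z,\,H,\,v\big)\,d\lambda
\end{equation}
is the Ornstein--Uhlenbeck solution of Stein's equation $(x-H)\chi-v\,\partial\chi=U-\overline U$. It is bounded, with bounded derivatives in $(x,H)$. For $Y\in\{w,b\}$, Eq.~\eqref{eq:I4} with $G=\chi Yf$ gives
\begin{gather}
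\E[(U-\overline U)Yf]=\E[v\chi f(\partial Y+\phi'bY)]+\eta\,\E[Y\Gamma]+\eta\,\E[\chi f\,\zeta\cdot\nabla_rY],\label{eq:row}\\
\Gamma=\chi\,\zeta\cdot\nabla_rf+f\,\Omega'',\qquad \Omega''=\chi\Omega'+(\partial_H\chi)\,\mu\cdot\zeta\prec\sqrt N.\nonumber
\end{gather}
The last term of Eq.~\eqref{eq:row} is negligible in both cases. For $Y=w$, so are $\eta w\Gamma$ and the term containing $\partial w$. By Eq.~\eqref{eq:I2}, the remaining term is
\begin{equation}
\E[v\chi\phi'fbw]=\eta\,\E\big[v\chi\phi'(fw\Omega+w\,\xi\cdot\nabla_cf+f\,\xi\cdot\nabla_cw)\big]\approx0 .
\end{equation}

\emph{Proof of Eq.~\eqref{eq:C3}.} Take $Y=b$ in Eq.~\eqref{eq:row}. By Eq.~\eqref{eq:I2},
\begin{equation}
\eta\,\E[b\Gamma]=\eta^2\,\E\big[\Gamma\Omega+\chi\,\xi^\top(\nabla_c\nabla_rf)\zeta+\Omega''\,\xi\cdot\nabla_cf+f\chi\,\xi\cdot\nabla_c\Omega'\big]\approx0 .
\end{equation}
Since $\partial b+\phi'b^2=\phi'd$, the remaining term is $\E[v\chi\phi'\,d\,f]$. Apply Eqs.~\eqref{eq:C1} and~\eqref{eq:C2} to the function $v\chi\phi'$. Multiplying Stein's equation by $\phi$ and averaging shows that $\overline{v\chi\phi'}=\Cov(U,\phi)$, which proves the claim.

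\subsection{A linear recursion for the score}
\label{sec:linear}

\begin{proposition}\label{prop:linear}
For $\tau<t<T$ there are matrices $A_t$, depending only on $J$ and $s_\tau$, such that $\|A_t\|\le C(1+\|J\|)$ and
\begin{equation}
\E|S_t-A_tS_{t+1}|^2\le N^{-1+o(1)}\,\E(\Lambda+1)^2 .
\label{eq:linear}
\end{equation}
Uniformly for $t-\tau\ge\sqrt m$, w.o.p.\ $\|A_t-A_*\|=o(1)$, where $A_*=\mathrm{diag}\big(\alpha J^\top,\sigma^2\V'(\Delta_*)\big)$.
\end{proposition}

\begin{proof}
Applying Eq.~\eqref{eq:I3} once and twice, against arbitrary test functions of the data, gives
\begin{equation}
\av{\xi_{t,j}}=\av{\phi'b},\qquad \av{\xi_{t,j}^2-1}=\av{\phi''b+\phi'^2d}.
\end{equation}
Restoring the index $j$ on Gaussian averages, define $A_t(M,V)=(M',V')$ by
\begin{align}
M'_j&=\overline{\phi'}_j\,(J^\top M)_j+\sigma^2\,\Cov_j(\phi',\phi)\,V/\sqrt N,\\
V'&=\frac1{\sqrt N}\sum_j\overline{\phi''}_j\,(J^\top M)_j+\frac{\sigma^2}N\sum_j\big[\Cov_j(\phi'',\phi)+\overline{\phi'^2}_j\big]V .
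\end{align}
Then $S_t-A_tS_{t+1}=\big((\av{X_j})_j,\;N^{-1/2}\sum_j\av{X'_j}\big)$, where
\begin{align}
X_j&=(\phi'-\overline{\phi'})b-\Cov(\phi',\phi)w,\\
X'_j&=(\phi''-\overline{\phi''})b-\Cov(\phi'',\phi)w+\phi'^2d-\overline{\phi'^2}w .
\end{align}
Let $X$ be either of these. Equations~\eqref{eq:C1}--\eqref{eq:C3} say that $\E[Xf]\approx0$. Choose $f=\av X$, so that $\E[Xf]=\|f\|_2^2$. Lemma~\ref{lem:smooth} then gives
\begin{equation}
\|\av X\|_2\le N^{-1+o(1)}\|\Lambda+1\|_2 .
\label{eq:residual}
\end{equation}
Summing the squares over $j$, with Cauchy--Schwarz for the last coordinate, proves Eq.~\eqref{eq:linear}.

If every pair $(H,v)$ equals $(0,\Delta_*)$, then $A_t=A_*$ because $\phi$ is odd. It therefore suffices to show that $H=o(1)$ and $v=\Delta_*+o(1)$ w.o.p.\ for each $j$. Since $|\E_0s_{t-1}|^2=\E_0[s_{t-1}\cdot s'_{t-1}]$, Lemma~\ref{lem:overlap}(ii) gives $|\mu|\le\sqrt N/\log^2N$ w.o.p.\ when $t-\tau\ge\sqrt m$. Together with Lemma~\ref{lem:overlap}(i), this proves the claim about $v$.

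The likelihood of $x_1,\dots,x_\tau$ depends on $r$ only through $\Pi_\tau r$. Given these states and the other rows, $r\cdot(I-\Pi_\tau)\mu$ is therefore a centered Gaussian of variance at most $\eta|\mu|^2$. It is $O(1/\log N)$ w.o.p. The rest of $H$ is at most $|\Pi_\tau r||\Pi_\tau\mu|\prec N^{-1/2}$, by the last sentence of Lemma~\ref{lem:overlap}.
\end{proof}

\subsection{Solving the recursion}

We now prove Theorem~\ref{thm:fisher}. Take $\varepsilon$ small enough that $\beta=(\rho+\varepsilon)^2<1$, and let $\ell,\gamma$ be as in Lemma~\ref{lem:crude}. By (F4) and Eq.~\eqref{eq:rates}, there is a fixed $p$ with $\|A_*^p\|\le\frac12(\rho+\varepsilon/2)^p$ w.o.p. After the first $\sqrt m$ factors, any product of $p$ consecutive matrices $A_t$ thus has norm at most $(\rho+\varepsilon/2)^p$. Hence, w.o.p.,
\begin{equation}
\|A_{\tau+1}\cdots A_{\tau+m}\|\le C^{\sqrt m+p}(\rho+\varepsilon/2)^m\le\tfrac12\beta^{m/2}.
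\end{equation}
All partial products have norm at most $C^m$ w.o.p. Iterating Proposition~\ref{prop:linear} across the block gives
\begin{equation}
F_\tau\le\tfrac12\beta^mF_{\tau+m}+N^{-1+o(1)}\,\E(\Lambda+1)^2 .
\end{equation}

Put $n'=n-\ell-m-1$. For $\tau<n'$, Lemma~\ref{lem:crude} and Eq.~\eqref{eq:chain} give
\begin{equation}
\E(\Lambda+1)^2\le2+CN^{1-\gamma}\sum_{\tau<t\le T}F_t .
\label{eq:Lambda2}
\end{equation}
For large $N$ it follows that
\begin{equation}
F_\tau\le\tfrac12\beta^mF_{\tau+m}+N^{-\gamma/2}\max_{\tau<t\le\tau+m+1}F_t+N^{-1+\varepsilon}.
\label{eq:closed}
\end{equation}

We claim that $F_\tau\le3N\beta^{n'-\tau}+4N^{-1+\varepsilon}$ for all $\tau<n$. For $\tau\ge n'$ this follows from $F_\tau\le N+2$. For smaller $\tau$ it follows from Eq.~\eqref{eq:closed} by downward induction, because $N^{-\gamma/2}\beta^{-m-1}\to0$. Since $n\le K\log N$, we have $\beta^{n'-\tau}\le N^{C\varepsilon}\rho^{2(n-\tau)}$. As $\varepsilon$ is arbitrary,
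\begin{equation}
F_\tau\le N^{o(1)}\,\Xi_{n-\tau},\qquad \Xi_k:=N\rho^{2k}+N^{-1}.
\label{eq:F}
\end{equation}
This proves Theorem~\ref{thm:fisher}.

\subsection{Information and discrimination}

We now take $\tau=t=0$, so that $\xi=\xi_1$. Differentiating the first Gaussian factor in $p_J^n$ gives
\begin{equation}
\partial_{s_j}p_J^n(s,y)=\av b\,p_J^n(s,y),\qquad \partial_{s_j}^2p_J^n(s,y)=\av d\,p_J^n(s,y).
\label{eq:first}
\end{equation}

\emph{Proof of Theorem~\ref{thm:info}.} Apply (F2) to the posterior of $x_0$. Equation~\eqref{eq:F} is uniform in $s_0$, so
\begin{equation}
\E I_J(n)\le C\Delta_0\,\E|J^\top M_1|^2\le N^{o(1)}\Xi_n .
\end{equation}
With Markov's inequality, this gives both upper bounds.

For the lower bound, let $\theta<1$ and $Y=s_n\cdot(J/\sigma)^ns_0$. We have $\rho^n\gg\delta$, and $|s_0|^2/N$ is bounded below w.o.p. By Lemma~\ref{lem:overlap}(iii), $\E[Y|J]\ge N^{1-\varepsilon}\rho^n$ w.o.p. By (F4) with $p$ large, $\|(J/\sigma)^n\|\le N^\varepsilon$ w.o.p. Fix such a $J$, and let $Q$ be the product of the marginal laws of $s_0$ and $x_n$. The coordinates of $s_0$ are independent, centered, and bounded by one, so Hoeffding's lemma gives $\log\E_Qe^{\lambda Y}\le\lambda^2N^{1+2\varepsilon}/2$. Optimizing (F1) over $\lambda$ yields
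\begin{equation}
I_J(n)\ge\frac{\E[Y|J]^2}{2N^{1+2\varepsilon}}\ge\tfrac12N^{1-\theta-4\varepsilon}.
\end{equation}

\emph{Proof of Theorem~\ref{thm:bit}(a).} Use Lemma~\ref{lem:overlap}(iii) with $u=(s-s')/2$. We have $s\cdot u=-s'\cdot u=|s-s'|^2/4$ and $\rho^n\gg\delta$.

\emph{Proof of Theorem~\ref{thm:bit}(b).} View $\Psi(s)=\sqrt{p_J^n(s,y)}$ as a vector in $L^2$ of the law of $J$ times Lebesgue measure in $y$. Then $\E\,\TV_J\le\|\Psi(s)-\Psi(s')\|_2$. By Eq.~\eqref{eq:first},
\begin{equation}
\partial_{s_j}\Psi=\tfrac12\av b\Psi,\qquad \partial_{s_j}^2\Psi=\big(\tfrac12\av d-\tfrac14\av b^2\big)\Psi .
\end{equation}
In particular $\sum_j\|\partial_{s_j}\Psi\|_2^2\le N^{o(1)}\Xi_n$.

By Eq.~\eqref{eq:C1} with $U=1$, Eq.~\eqref{eq:residual} holds for $X=d-w$. Combining it with Eqs.~\eqref{eq:Lambda2} and~\eqref{eq:F} gives $\|\av d\|_2^2\le N^{-1+o(1)}\Xi_n$, uniformly in $s$ and $j$. Next, $\E e^{\lambda\av b}\le\E e^{\lambda b}\le e^{\lambda^2\sigma^2}$ for $\lambda^2\le N/(2\sigma^2)$. Hence $|\av b|\le L:=(\log N)^{2/3}$ w.o.p., and
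\begin{equation}
\|\partial_{s_j}^2\Psi\|_2\le L\,\|\partial_{s_j}\Psi\|_2+N^{o(1)}\sqrt{\Xi_n/N}.
\end{equation}
Let $s^{(j)}$ be $s$ with coordinate $j$ negated. Since $e^{2L}=N^{o(1)}$, Gronwall's inequality along each coordinate gives
\begin{equation}
\sum_j\|\Psi(s)-\Psi(s^{(j)})\|_2^2\le N^{o(1)}\Xi_n .
\end{equation}

Let $\Sigma$ be a uniformly random diagonal sign matrix and $\overline\Psi=\E_\Sigma\Psi(\Sigma s)$. By Efron--Stein, $\E_\Sigma\|\Psi(\Sigma s)-\overline\Psi\|_2^2\le N^{o(1)}\Xi_n$. Because $\phi$ is odd, the substitution $(J,y)\mapsto(\Sigma J\Sigma,\Sigma y)$ is an isometry that sends $\Psi(s)$ to $\Psi(\Sigma s)$ and fixes $\overline\Psi$. The distance $\|\Psi(\Sigma s)-\overline\Psi\|_2$ is therefore the same for every $\Sigma$. The triangle inequality gives $\E\,\TV_J\le N^{o(1)}\sqrt{\Xi_n}$, which vanishes for $\theta>1$.

\emph{Proof of Theorem~\ref{thm:bit}(c).} Total variation does not increase in time, so we may take $n=2k$. Move $s_0$ along the segment from $s$ to $s'$. The derivative of $p_J^k(s_0,\cdot)$ is $Yp_J^k(s_0,\cdot)$, where $Y=(s'-s)\cdot J^\top\E[\xi_1|J,x_k]$. We have $\E[Y|J]=0$ and $\E Y^2\le N^{1+o(1)}\Xi_k$. The expected $L^1$ norm of the derivative of $p_J^{2k}(s_0,\cdot)$ is thus at most
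\begin{equation}
\E\Big[|Y|\int\big|p_J^k(s_k,y)-p_J^{2k}(s_0,y)\big|\,dy\Big]\le\|Y\|_2\sqrt{2I(x_k;x_{2k}\mid J)}\le N^{1/2+o(1)}\Xi_k .
\end{equation}
Here we used Cauchy--Schwarz and Pinsker, followed by Eq.~\eqref{eq:chain} with $T=k$ and Eq.~\eqref{eq:F}. The bound vanishes for $\theta>3$. Integrating along the segment finishes the proof.

\section{Conclusion}

For the network~\eqref{eq:model}, the information about a Gaussian stimulus decays at the rate $\rho^2$ per step, and a bit stored in the signs of a pattern is lost at time $(1+o(1))t_*$. A linear readout attains this lifetime. Knowledge of the weights and access to correlations of all orders do not extend it at leading order, even when the network is chaotic. The reason is Proposition~\ref{prop:linear}: the linear operator that governs mean responses at fixed connectivity \cite{wakhloo,clark} also governs the score of the full likelihood.

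Our proof uses discrete time, Gaussian weights, an odd transfer function, and a fixed positive noise level. It does not treat initial states chosen as a function of $J$, and so it makes no statement about worst-case mixing. The extension to continuous time, the width of the threshold, and the sharp constant for patterns of unequal amplitude are left open.

\appendix

\section{Overlap lemma}
\label{app:overlap}

We use Gaussian conditioning, as in Ref.~\cite{bolthausen}. Generate the distinct vectors among $s_t$, $s'_t$, and $u_t=(J/\sigma)^tu$ one at a time. Each is a function of $Jq$ and possibly of a fresh noise vector, where $q$ is its predecessor. Orthonormalize the successive vectors $q$, skipping any that lie in the span of earlier ones, to obtain $e_1,e_2,\dots$. Each $e_k$ is determined by the noise and by $Je_1,\dots,Je_{k-1}$. Hence the vectors $z_k=\sqrt NJe_k/\sigma$ are independent standard Gaussians, independent of the noise. At every stage, $J$ acts as an independent Gaussian matrix on the unexplored subspace. Applied to a single trajectory, this already gives the bound on the rows of $J\Pi_t$.

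We have $Jq=\sigma\sum_k\lambda_kz_k$ with $\lambda_k=e_k\cdot q/\sqrt N$. For deterministic coefficient vectors $\lambda,\lambda'$ of norm at most two, the normalized inner product of two successors is an average of $N$ i.i.d.\ subexponential variables. By Bernstein's inequality it is within $\delta/2$ of its mean, except with probability $2\exp(-\log^4N/C)$. The coefficients have dimension $O(\log N)$, so an $N^{-2}$-net has $\exp O(\log^2N)$ points. W.o.p.\ the averages are Lipschitz in the coefficients with constant $\prec1$. Thus the estimate holds with error $\delta$ for all coefficients simultaneously, including the actual ones. These have norm at most two, since inductively $|u_{t+1}|^2/N\le|u_t|^2/N+\delta$. The same argument with Hoeffding's inequality gives $|s_0\cdot s_t|\le\delta\sqrt N|s_0|$ for $t\ge1$, and likewise for $s'_t$.

Put $\Delta_{t+1}=1+\sigma^2|s_t|^2/N$. Then $|s_t|^2/N=\V(\Delta_t)+O(\delta)$ for $t\ge1$, and this is bounded below. The contraction of the variance map proves (i).

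For two distinct rate vectors, the mean in question is $\E\phi(X)\phi(X')$ for a centered Gaussian pair. Their noises are independent, so the correlation of $X,X'$ is at most $\kappa$ times the cosine between the predecessors, in absolute value. The Hermite expansion of $\phi$ has no constant term, so applying $\phi$ does not increase the absolute correlation. Absolute cosines therefore obey $\cos_{\rm new}\le\kappa\cos_{\rm old}+C\delta$. Tracing back to time zero or to the branching time proves (ii).

By (ii), the Gram matrix of the normalized nonzero vectors among $s_0,\dots,s_{t-1}$ is $I+O(t\delta)$ in operator norm. Hence $|\Pi_ts_{t'}|^2\le Ct\delta^2N\prec1$ for $t'\ge t$.

Finally, Gaussian integration by parts gives
\begin{equation}
s_{t+1}\cdot u_{t+1}=\sigma\,\E_z\phi'(\sqrt{\Delta_{t+1}}z)\;s_t\cdot u_t+O(N\delta).
\end{equation}
The multiplier is bounded away from zero and equals $\rho[1+O(\kappa^t+\delta)]$ by (i). Iteration proves (iii).

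\section{Subextensive information}
\label{app:crude}

The argument combines the contraction of information by hypercontractivity, an idea of Ahlswede and G\'acs \cite{ahlswede}, with the regularity of Gaussian-smoothed densities, as used by Polyanskiy and Wu \cite{polyanskiy}.

Let $\mathcal D=N^{-1}\mathbb Z\cap[1,1+\sigma^2]$. For $\Delta\in\mathcal D$, a \emph{fresh run} starts from $x\sim\mathcal N(0,\Delta I)$ independent of $J$. Its state $y$ after $k\ge1$ steps has density $\nu_J^{\Delta,k}$. Call $(A,p)$ \emph{admissible at lag $k$} if, for every $\Delta\in\mathcal D$, the ratio $L=p_J^k(\phi(x),y)/\nu_J^{\Delta,k}(y)$ exceeds $e^A$ with probability at most $p$. At lag one, $\log L\le\frac12(|y|+\|J\|\sqrt N)^2$. Thus $(CN,N^{-D})$ is admissible for any $D$ and large $N$.

\emph{Step 1: averaging over one noise vector.} Suppose $(A,p)$ is admissible at lag $k$. Write $x=h+\xi$ with $h\sim\mathcal N(0,(\Delta-1)I)$, and let $W_J(h,y)=\E_\xi p_J^k(\phi(h+\xi),y)$. At fixed $(J,y)$, let $\bar L$ and $\bar L^\circ$ be the $\xi$-averages of $L$ and of $L^\circ=L\mathbf 1_{L\le e^A}$. Since $L$ has Gaussian mean one, (F3) gives
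\begin{equation}
\E_h(\bar L^\circ)^2\le\|L^\circ\|_{1+\kappa}^2\le e^{\kappa'A},\qquad\kappa'=\frac{2\kappa}{1+\kappa}<1 .
\end{equation}
In the fresh run, $h$ given $(J,y)$ has density $\bar L$ with respect to its Gaussian law. So $\E[1-\bar L^\circ/\bar L]\le p$, and $\bar L\le2\bar L^\circ$ except with probability $2p$. The expectation of $\bar L$ on that event is at most $4e^{\kappa'A}$. By Markov's inequality,
\begin{equation}
\log\frac{W_J(h,y)}{\nu_J^{\Delta,k}(y)}\le\kappa'A+\sqrt N
\label{eq:hyper}
\end{equation}
except with probability $2p+4e^{-\sqrt N}$.

\emph{Step 2: comparison with the actual trajectory.} Run Eq.~\eqref{eq:model} from a deterministic $s_0$, and fix $t\ge1$. Put $h=Js_{t-1}$ and $y=x_{t+k}$. By Appendix~\ref{app:overlap},
\begin{equation}
h=J\Pi_{t-1}s_{t-1}+\sqrt{\Delta'-1}\,z,\qquad \Delta'=1+\sigma^2|(I-\Pi_{t-1})s_{t-1}|^2/N,
\end{equation}
where $z$ is a standard Gaussian vector independent of $s_0,\dots,s_{t-1}$. Round $\Delta'$ down to $\Delta\in\mathcal D$ and set $\tilde h=\sqrt{\Delta-1}\,z$. Lemma~\ref{lem:overlap} gives $|h-\tilde h|\prec1$.

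Let $J'$ be an independent copy of $J$, and put $\tilde J=J(I-\Pi_t)+J'\Pi_t$. Start from $\tilde x_t=\tilde h+\xi_t$ and evolve with the matrix $\tilde J$ and the original noise, ending at $\tilde y=\tilde x_{t+k}$. Given $s_0,\dots,s_{t-1}$, this is exactly a fresh run, so Eq.~\eqref{eq:hyper} applies to it. Draw also an independent path $\check x$ from the law of a fresh run conditioned on $(\tilde J,\tilde y)$.

Given $s_0,\dots,s_{t-1}$, the laws of both paths are invariant under sign flips of individual neurons. Since $\Pi_t$ has rank $O(\log N)$, Hoeffding's inequality gives $|\Pi_t\phi(\tilde x_i)|\prec1$ and $|\Pi_t\phi(\check x_i)|\prec1$. As $J-\tilde J=(J-J')\Pi_t$, it follows that $|y-\tilde y|\prec C^k$. Choose $\varepsilon$ small enough that $C^\ell\le N^{1/8}$, and let $k\le\ell$. We make three comparisons, omitting the superscripts on $\nu$.

First, $W_J(h,\cdot)$ and $\nu_J$ are mixtures of the Gaussians $\mathcal N(Js,I)$ with $|s|\le\sqrt N$. Their logarithms have gradient at most $|y|+\|J\|\sqrt N$. Replacing $y$ by $\tilde y$ changes each logarithm by $\prec N^{5/8}$.

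Second, given $(J,\tilde J,h,\tilde h)$, the state $\tilde y$ has density $W_{\tilde J}(\tilde h,\cdot)$. By Markov's inequality, $\log W_J(h,\tilde y)\le\log W_{\tilde J}(\tilde h,\tilde y)+\sqrt N$ w.o.p.

Third, let $\check\xi_i$ be the noise of the path $\check x$ and $q_i=(J-\tilde J)\phi(\check x_i)$, so that $|q_i|\prec1$. Averaging over $\check x$ alone,
\begin{equation}
\frac{\nu_J(\tilde y)}{\nu_{\tilde J}(\tilde y)}=\E_{\check x}\exp\sum_{i=t}^{t+k-1}\big(\check\xi_{i+1}\cdot q_i-\tfrac12|q_i|^2\big).
\end{equation}
The exponent is $\prec\sqrt N$. By Jensen's inequality, $\log\nu_J(\tilde y)\ge\log\nu_{\tilde J}(\tilde y)-N^{5/8}$ w.o.p.

Let $R_J^k$ be the average of $\nu_J^{\Delta,k}$ over $\mathcal D$, so that $R_J^k\ge\nu_J^{\Delta,k}/|\mathcal D|$. Since $W_J(h,\cdot)=p_J^{k+1}(s_{t-1},\cdot)$, the three comparisons and Eq.~\eqref{eq:hyper} give
\begin{equation}
\log\frac{p_J^{k+1}(s_{t-1},x_{t+k})}{R_J^k(x_{t+k})}\le\kappa'A+N^{3/4}
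\label{eq:transfer}
\end{equation}
except with probability $2p+N^{-D}$, uniformly in $k\le\ell$.

\emph{Step 3: iteration.} Take $t=1$ and average over the Gaussian initial state of a fresh run. In that run the ratio $R_J^k(y)/\nu_J^{\Delta,k+1}(y)$ has mean one. Hence $(\kappa'A+2N^{3/4},\,2p+2N^{-D})$ is admissible at lag $k+1$. By induction, $(C\kappa'^kN+CN^{3/4},\,2^{k+1}N^{-D})$ is admissible at every lag $k\le\ell$.

Now use Eq.~\eqref{eq:transfer} with $t=T+1$ and $k=\ell-1$. Write $R=R_J^{\ell-1}$, and let $R'$ be the density obtained from $R$ after $n-T-\ell$ further steps. The ratio in Eq.~\eqref{eq:Lambda} factors as
\begin{equation}
\frac{p_J^\ell(s_T,x_{T+\ell})}{R(x_{T+\ell})}\cdot
\frac{p_J^{n-T}(s_T,x_n)\,R(x_{T+\ell})}{R'(x_n)\,p_J^\ell(s_T,x_{T+\ell})}\cdot
\frac{R'(x_n)}{p_J^{n-\tau}(s_\tau,x_n)} .
\end{equation}
The logarithm of the first factor is at most $C\kappa'^\ell N+CN^{3/4}$ w.o.p., because $D$ is arbitrary. The other two factors have mean one, so their logarithms are at most $\sqrt N$ w.o.p. The logarithm of the product is bounded in absolute value by $|x_n|^2+\|J\|^2N$. We may therefore take its posterior average, which proves Lemma~\ref{lem:crude}.

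\section{Smoothness of posterior averages}
\label{app:smooth}

Let $\mathcal H=-\frac12\sum_i|\xi_i|^2$. Its gradients in the row and column parts of $g$ are $\sqrt\eta\sum_i\xi_{i+1,j}s_i$ and $\sqrt\eta Z$. Its Hessian has $O(N^2)$ entries of size $O(n/N)$, and its higher derivatives vanish. Thus $\nabla_g\mathcal H$ is tame. The variables $b$, $|c|^2$, and $w$ are quadratic in $g$. Their values and gradients have bounded moments, and their Hessians have entries $O(1/N)$, so they are tame. The field $H$ is linear in $g$ with gradient of norm at most $\sigma$, while $x$ and $v$ do not depend on $g$. Products of tame functions are tame. This proves the first assertion of Lemma~\ref{lem:smooth}.

Let $\omega$ denote the data other than $g$. The data have a density $q(g,\omega)\propto\int e^{\mathcal H}dx_{\tau+1}\cdots dx_{n-1}$ with respect to the Gaussian law of $J$ times Lebesgue measure. Differentiation under the integral gives
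\begin{equation}
\nabla_g\log q=\av{\nabla_g\mathcal H},\qquad
\nabla_g\av X=\av{\nabla_gX}+\av{X\otimes\nabla_g\mathcal H}-\av X\otimes\av{\nabla_g\mathcal H}.
\end{equation}
By induction and H\"older's inequality, $f=\av X$ and $\nabla_g\log q$ are tame.

Put $\Phi=f\sqrt q$, and let $\|\cdot\|_\circ$ be the $L^2$ norm for the reference measure, under which $g$ is standard Gaussian. Then $\|\Phi\|_\circ=\|f\|_2$. Each $\nabla_g^k\Phi$ is $\sqrt q$ times a tame tensor, so $\|\nabla_g^k\Phi\|_\circ\le N^{o(1)}$. If $\Phi_l$ is the Hermite component of degree $l$ in $g$, then
\begin{equation}
\|\nabla_g^k\Phi\|_\circ^2=\sum_ll(l-1)\cdots(l-k+1)\,\|\Phi_l\|_\circ^2 .
\end{equation}
Splitting the sum at $l=N^\varepsilon$ gives, for $i=1,2$ and any fixed $k>2$,
\begin{equation}
\|\nabla_g^i\Phi\|_\circ^2\le N^{2\varepsilon}\|f\|_2^2+C_kN^{-\varepsilon(k-2)}\|\nabla_g^k\Phi\|_\circ^2 .
\end{equation}
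The last term is $O(N^{-2D})$ when $k$ is large. Finally, $\sqrt q\,\nabla_gf$ and $\sqrt q\,\nabla_g^2f$ are sums of tensor products of $\Phi$, $\nabla_g\Phi$, or $\nabla_g^2\Phi$ with derivatives of $\log q$. These derivatives have norm $\prec1$. Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:smooth} follows.

\end{document}
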